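\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\opt}{\mathcal{E}^*}

\title{Rank-one convexification is optimal for\\ support vector machines with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear classification when the clean data have a margin and bounded second moments, and a fraction of the training set consists of arbitrary outliers. We determine the smallest worst-case misclassification rate attainable in polynomial time, with its exact constant, for every margin and every outlier fraction below one half. First, we show that this rate is attained by the rank-one convexification of the 0--1 loss of Choi, Cepeda, G\'omez and Han, once its objective is replaced by a logarithmic one. Next, we prove that finding a linear classifier with any smaller rate is NP-hard. Finally, we show that the size of the formulation is essentially necessary. With $p$ features, every estimator that minimizes an average of convex losses in $o(p^2/\log^2p)$ variables is no better than a coin flip in the worst case, and none with $o(p^4/\log^4p)$ variables improves on the rank-one convexification.
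\end{abstract}

\section{Introduction}

Given labeled data $(\bm{a_i},y_i)\in\R^p\times\{-1,1\}$, $i=1,\dots,n$, and a radius $B>1$, we consider the support vector machine (SVM) with 0--1 loss
\begin{equation}\label{eq:01}
\min_{\|\bm w\|_2\le B}\;\sum_{i=1}^n\one_{\{y_i\bm{a_i}^\top\bm w<1\}}.
\end{equation}
Choi, Cepeda, G\'omez and Han \cite{CCGH} obtain relaxations of such problems by convexifying rank-one quadratic functions with step penalties. The simplest one, called \textbf{conic1}, uses a matrix $\bm W$ in place of $\bm{ww}^\top$ and one small conic constraint per datapoint. In their experiments, the solution of this relaxation withstands outliers that ruin the hinge loss, but its cost grows quickly with $p$. Their work raises three questions. Is the relaxation provably robust? Would a stronger tractable method be more robust? Can the matrix variable be avoided?

We answer these questions using a formulation that keeps the conic constraints of \textbf{conic1} and changes the objective:
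\begin{subequations}\label{eq:log}
\begin{align}
\min_{\bm w,\bm W,\bm z}\;&-\sum_{i=1}^n\log(1-z_i)\\
\text{s.t.}\;&z_i\left(1-2y_i\bm{a_i}^\top\bm w+\bm{a_i}^\top\bm W\bm{a_i}\right)\ge\left(1-y_i\bm{a_i}^\top\bm w\right)_+^2&&i=1,\dots,n,\label{eq:logCone}\\
&\bm W\succeq\bm{ww}^\top,\quad\tr\bm W\le B^2,\quad\bm z\in[0,1]^n.
\end{align}
\end{subequations}
Points with $\bm{a_i}=\bm 0$ are dropped. Problem \eqref{eq:log} maximizes the geometric mean of the numbers $1-z_i$, so it is semidefinite representable.

We measure robustness as follows. A \emph{dataset} is a finitely supported probability distribution on $\R^p\times\{-1,1\}$, and sums over datapoints are weighted accordingly. A dataset $G$ is \emph{$B$-clean} if
\begin{equation}\label{eq:clean}
\E_G[\bm{aa}^\top]\preceq\bm I\qquad\text{and}\qquad y\,\bm a^\top\bm{w^*}\ge1\text{ on the support of $G$, for some }\|\bm{w^*}\|_2\le B.
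\end{equation}
The first condition fixes the scale of the features, and $1/B$ is the margin on that scale. A dataset $P$ is an \emph{$\epsilon$-contamination} of $G$ if $P=(1-\epsilon)G+\epsilon Q$ for some dataset $Q$. Both the features and the labels of the outliers in $Q$ are arbitrary.

A \emph{classifier} is a function $c:\R^p\to[0,1]$ giving the probability of predicting the label $1$, and $\err_G(c)$ is its probability of error on $G$. It is \emph{linear} if $c(\bm a)=\pi(\bm a^\top\bm w)$ for a nondecreasing function $\pi$. This class contains all halfspaces, with or without intercept. A method \emph{guarantees error $\mathcal E$} if, given any $\epsilon$-contamination of any $B$-clean dataset $G$, it returns a classifier with $\err_G(c)\le\mathcal E$.

A \emph{convex estimator with $D$ variables} consists of convex functions $\rho(\,\cdot\,;\bm a,y):\R^D\to\R\cup\{+\infty\}$ and a decoding rule. Given $P$, it minimizes
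\begin{equation}\label{eq:risk}
R_P(\bm\theta):=\E_P[\rho(\bm\theta;\bm a,y)],
\end{equation}
where we assume that the minimum is finite and attained. The rule then maps the set of minimizers to a classifier. Regularizers and convex constraints can be absorbed in $\rho$. Variables attached to a single datapoint, such as $z_i$, are projected out and are not counted. Neither $\rho$ nor the rule needs to be computable. The hinge loss SVM has $D=p$, and \eqref{eq:log} has $D=p(p+3)/2$.

Let $\kappa:=\epsilon/(1-\epsilon)$, let $m$ be the positive root of $m^2=\kappa(m+B^2-1)$, and define
\begin{equation}\label{eq:opt}
\opt:=\frac{\min\{m,1\}}{2}=\min\left\{\frac{\kappa+\sqrt{\kappa^2+4\kappa(B^2-1)}}{4},\;\frac12\right\}.
\end{equation}

\begin{theorem}\label{theo:main}
Fix rational numbers $B>1$ and $0<\epsilon<1/2$.
\begin{enumerate}[label=(\alph*)]
\item In every dimension, any optimal solution of \eqref{eq:log} yields a linear classifier that guarantees error $\opt$. Every fixed $\mathcal E>\opt$ can be guaranteed in polynomial time.
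\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm that returns a linear classifier guarantees a fixed error $\mathcal E<\opt$.
\item Let $\mathcal E<\opt$ and $D=o(p^4/\log^4p)$. For all large $p$, no convex estimator with $D$ variables guarantees error $\mathcal E$.
\item Let $\mathcal E<1/2$ and $D=o(p^2/\log^2p)$. For all large $p$, no convex estimator with $D$ variables guarantees error $\mathcal E$.
\end{enumerate}
\end{theorem}

Parts (c) and (d) are unconditional and allow nonlinear classifiers. Observe that $\opt<1/2$ if and only if $\epsilon<1/(1+B^2)$. Thus, if $\mathrm P\ne\mathrm{NP}$, this is the exact breakdown point of polynomial-time linear classification. An exact solution of \eqref{eq:01} violates the margin on at most an $\epsilon$ fraction of $P$, so it guarantees error $\kappa$ for every $B$. In contrast, $\opt\sim\frac12\sqrt{(B^2-1)\epsilon}$ as $\epsilon\to0$. The theorem shows that this loss is forced by tractability, and that the rank-one convexification loses nothing more. In particular, the stronger relaxations of \cite{CCGH}, based on subsets of bounded size, cannot improve the worst case unless $\mathrm P=\mathrm{NP}$.

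\paragraph{Contributions and outline}
Our main contribution is Theorem~\ref{theo:main}. We also prove a dimension-free guarantee for the unmodified \textbf{conic1} estimator, an out-of-sample bound that allows nonseparable data, and an analogue of parts (c) and (d) for relaxation bounds.

In \S\ref{sec:background} we review earlier work. In \S\ref{sec:upper} we analyze formulation \eqref{eq:log} and prove part (a). In \S\ref{sec:frame} we describe the instances used in all of the lower bounds. We prove part (b) in \S\ref{sec:np} and parts (c) and (d) in \S\ref{sec:convex}, and we conclude in \S\ref{sec:conclusions}.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$, and we set $0/0=0$ and $x/0=+\infty$ for $x>0$. Vectors and matrices are in bold, and $\bm{e_j}$ is a standard basis vector. Inequalities between distributions are pointwise. For a function $f$ on $\{-1,1\}^q$, the mean $\E f$ and the norms $\|f\|_r$ refer to the uniform distribution $U$, and $\hat f(S)=\E[f(\bm\xi)\prod_{i\in S}\xi_i]$.

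\section{Background on robust classification}\label{sec:background}

\paragraph{Convex surrogates}
Convex losses of the score $y\,\bm a^\top\bm w$ are known to be fragile under noise. Lower bounds for them were proved by Long and Servedio \cite{LS10,LS11} and Ben-David et al.\ \cite{BLSS}, and were extended to kernels and feature maps by Daniely et al.\ \cite{DLS}. These results do not apply to general lifted losses such as the one in \eqref{eq:log}. Xu et al.\ \cite{XCS} gave an early semidefinite relaxation of a robust SVM. Its matrix variable is indexed by the datapoints, so it is not of the form \eqref{eq:risk}.

\paragraph{Outlier removal}
Provably robust methods usually remove or reweight points in repeated spectral steps, as in Klivans et al.\ \cite{KLS} and the Sever algorithm \cite{Sever}. The closest guarantee we know is due to Gao et al.\ \cite{GLZW}, who combine gradient descent with robust gradient estimates. Applied to the hinge loss under \eqref{eq:clean}, their result gives error $O(B\sqrt\epsilon)$ plus a sampling term. The order of magnitude in Theorem~\ref{theo:main}(a) is therefore known. To our knowledge, the exact rate, its optimality, and its attainment by a single convex estimator are new. The lower bound in \cite{GLZW} concerns the excess risk of general convex losses and does not apply to misclassification. Li \cite{Li} uses Christoffel functions to study the limits of sum-of-squares outlier removal for halfspaces. Randomized predictions are known to reduce the optimal error under malicious noise \cite{CDFSS,Blanc}, and we use them for the same purpose.

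\paragraph{Hardness}
Without margin assumptions, it is NP-hard to find a halfspace with error below $1/2-\delta$ even if one with error $\delta$ exists \cite{GR,FGRW}. Diakonikolas et al.\ \cite{DKM} prove inapproximability results for large-margin halfspaces on the unit ball. These results do not identify a threshold for fixed $B$ and $\epsilon$.

\section{A robust formulation for SVM problems}\label{sec:upper}

\subsection{The rank-one loss}

Let $\Theta=\{(\bm w,\bm W):\bm W\succeq\bm{ww}^\top,\ \tr\bm W\le B^2\}$, which is convex and compact. For $\bm\theta=(\bm w,\bm W)\in\Theta$ and a point $(\bm a,y)$, define
\[
t=y\,\bm a^\top\bm w,\qquad s=\bm a^\top(\bm W-\bm{ww}^\top)\bm a,\qquad
\zeta=\frac{(1-t)_+^2}{(1-t)^2+s},\qquad r=\frac{\zeta}{1-\zeta}=\frac{(1-t)_+^2}{s}.
\]
The denominator $(1-t)^2+s=1-2t+\bm a^\top\bm W\bm a$ is affine in $\bm\theta$. Hence $\zeta$ is the closed perspective of $(\cdot)_+^2$ composed with an affine map, and it is convex and lower semicontinuous on $\Theta$. It is also the smallest value of $z_i$ allowed by \eqref{eq:logCone}. It takes values in $[0,1]$, and it equals the 0--1 loss when $\bm W=\bm{ww}^\top$.

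Thus \eqref{eq:log} is the convex estimator with $\rho=-\log(1-\zeta)$ on $\Theta$ and $\rho=+\infty$ elsewhere. For $\bm a=\bm 0$ we set $\rho=0$ on $\Theta$. The risk is finite at $(\bm 0,B^2\bm I/p)$, so its minimum is finite and attained.

\paragraph{Interpretation as fair division}
By Cantelli's inequality, $1-\zeta$ is the largest probability with which a random score of mean $t$ and variance at most $s$ can reach the margin. If we regard $1-\zeta$ as the utility of a datapoint, then \eqref{eq:log} selects the proportionally fair solution in the sense of Kelly \cite{Kelly}. The next proposition uses the standard optimality condition for such solutions. It says that outliers can harm the clean points only in proportion to their mass, wherever they are located.

\begin{proposition}[Influence of the outliers]\label{prop:fair}
Let $P$ be an $\epsilon$-contamination of a $B$-clean dataset $G$. Every minimizer of $R_P$ satisfies $\E_G[r]\le\kappa$.
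\end{proposition}
\begin{proof}
Let $\bm\theta$ be a minimizer, and let $\zeta$ and $r$ be evaluated at $\bm\theta$. Since the risk is finite, $\zeta<1$ at every point of $P$ with $\bm a\neq\bm 0$. This includes every point of $G$. For $0<\lambda<1$, let $\zeta_\lambda$ be the value of $\zeta$ at
\[
\bm{\theta_\lambda}=(1-\lambda)\bm\theta+\lambda\big(\bm{w^*},\bm{w^*}(\bm{w^*})^\top\big)\in\Theta.
\]
By convexity, $1-\zeta_\lambda\ge(1-\lambda)(1-\zeta)$ at every point. On the support of $G$ the vector $\bm{w^*}$ has zero loss, so there
\[
1-\zeta_\lambda\ge(1-\lambda)(1-\zeta)+\lambda=(1-\zeta)(1+\lambda r).
\]
Taking logarithms and averaging over $P=(1-\epsilon)G+\epsilon Q$ gives
\begin{equation}\label{eq:fair}
(1-\epsilon)\E_G[\log(1+\lambda r)]+\epsilon\log(1-\lambda)\le R_P(\bm\theta)-R_P(\bm{\theta_\lambda}).
\end{equation}
The right-hand side is at most zero. Divide by $\lambda$ and let $\lambda\to0$.
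\end{proof}

\subsection{From the relaxation to a classifier}

Let $\beta=m/\kappa$. The definition of $m$ gives $B^2-1=m(\beta-1)$, so $\beta>1$. Define
\[
\varphi(t)=(1-t)_+(2\beta-1-t),\qquad\pi(t)=\frac{\varphi(-t)}{\varphi(t)+\varphi(-t)}.
\]
For $t\le1$ we have $\varphi(t)=2\beta(1-t)+t^2-1$, whose derivative $2t-2\beta$ is negative. Hence $\varphi$ is nonnegative, nonincreasing and convex. It follows that $\varphi(t)+\varphi(-t)\ge2\varphi(0)>0$ and that $\pi$ is nondecreasing. The classifier $\pi(\bm a^\top\bm w)$ predicts the sign of the score outside the margin, and randomizes only inside it.

\begin{proposition}[Error guarantee]\label{prop:upper}
Let $P$ be an $\epsilon$-contamination of a $B$-clean dataset $G$, and let $(\bm w,\bm W)$ minimize $R_P$. Then
\[
\Pr\nolimits_G(y\,\bm a^\top\bm w\le0)\le m\le\kappa+B\sqrt\kappa,
\]
and the classifier $c(\bm a)=\pi(\bm a^\top\bm w)$ satisfies $\err_G(c)\le m/2$.
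\end{proposition}
\begin{proof}
We claim that every point with $r<\infty$ satisfies
\begin{equation}\label{eq:pointwise}
\varphi(t)\le\beta^2r+\bm a^\top\bm W\bm a-1.
\end{equation}
Recall that $\bm a^\top\bm W\bm a=s+t^2$. If $t\ge1$, the left-hand side is zero and the right-hand side is nonnegative. If $t<1$, then $s>0$ and the claim reduces to $2\beta(1-t)\le\beta^2(1-t)^2/s+s$, which is the inequality of arithmetic and geometric means.

By \eqref{eq:clean}, $\E_G[\bm a^\top\bm W\bm a]\le\tr\bm W\le B^2$. Proposition~\ref{prop:fair} then gives
\[
\E_G[\varphi(t)]\le\beta^2\kappa+B^2-1=m\beta+m(\beta-1)=m\,\varphi(0).
\]
Since $\varphi(t)\ge\varphi(0)$ for $t\le0$, we obtain $\Pr_G(t\le0)\le m$. The bound $m\le\kappa+B\sqrt\kappa$ follows from the quadratic formula. Finally, $c$ misclassifies $(\bm a,y)$ with probability $\pi(-t)\le\varphi(t)/(2\varphi(0))$, so $\err_G(c)\le m/2$.
\end{proof}

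If $m\ge1$ we use the constant function $\pi=1/2$ instead. This proves the first claim of Theorem~\ref{theo:main}(a). The second claim requires only a routine treatment of approximate minimizers, which we give in Appendix~\ref{app:approx}.

\begin{remark}[The unmodified estimator]
With budget $k=\epsilon n$, the cardinality constrained version of \textbf{conic1} in \cite{CCGH} minimizes $\tr\bm W$ subject to $\bm W\succeq\bm{ww}^\top$ and $\E_P[\zeta]\le\epsilon$. The point $(\bm{w^*},\bm{w^*}(\bm{w^*})^\top)$ is feasible, so an optimal solution has $\tr\bm W\le B^2$ and $\E_G[\zeta]\le\kappa$. Let $M=\Pr_G(t\le0)$. When $t\le0$ we have $\zeta\ge1/(1+s)$, and the Cauchy--Schwarz inequality gives
\[
M^2\le\E_G[\zeta]\;\E_G\big[(1+s)\one_{\{t\le0\}}\big]\le\kappa(M+B^2).
\]
Hence $M\le\kappa+B\sqrt\kappa$. So the estimator tested in \cite{CCGH} already has the optimal order $\sqrt\epsilon$ in every dimension.
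\end{remark}

Problem \eqref{eq:log} does not depend on $\epsilon$. It also gives out-of-sample guarantees, including for overlapping classes. The next result is proved in Appendix~\ref{app:sample}.

\begin{corollary}[Out-of-sample error]\label{cor:sample}
Let $\mathcal D$ be any distribution with $\E[\bm{aa}^\top]\preceq\bm I$, and suppose that $\Pr_{\mathcal D}(y\,\bm a^\top\bm{w^*}<1)\le\nu$ for some $\|\bm{w^*}\|_2\le B$. Draw $n$ independent points, and let an adversary replace at most $\epsilon n$ of them. With probability at least $1-\delta$, every optimal solution of \eqref{eq:log} satisfies
\[
\Pr\nolimits_{\mathcal D}(y\,\bm a^\top\bm w\le0)\le CB\sqrt{\epsilon+\nu+\frac{p\log(3p/\delta)}{n}},
\]
where $C$ is an absolute constant.
\end{corollary}

\section{A family of hard instances}\label{sec:frame}

Our lower bounds place all of the outliers next to a fraction $\mu$ of the clean data, so that this fraction looks like noise. The remaining clean data lie on a separate coordinate.

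Call $(\mu,\tau,\sigma)$ \emph{admissible} if $0<\mu<1$, $0<\tau<1<\sigma$, the numbers $\sqrt\mu$, $\sqrt{1-\mu}$, $\tau$ and $\sigma$ are rational, and
\begin{equation}\label{eq:admissible}
1-\mu+\sigma^2\mu/\tau^2\le B^2.
\end{equation}
Given such a triple, we set $\alpha=\mu/(\mu+\kappa)$.

\begin{proposition}[Choice of parameters]\label{prop:parameters}
For every $0\le\mathcal E<1/2$ there is an admissible triple with $\mu>2\mathcal E$. If $\mathcal E<\opt$, we may also require that $\alpha(1+\tau^2)<1$.
\end{proposition}
\begin{proof}
Rational points are dense on the unit circle, so the allowed values of $\mu$ are dense in $(0,1)$. For the first claim, take $\mu\in(2\mathcal E,1)$ and $\tau\in(1/B,1)$. Then \eqref{eq:admissible} is strict at $\sigma=1$, so it holds for some rational $\sigma>1$.

For the second claim, note that $\alpha(1+\tau^2)<1$ is equivalent to $\mu\tau^2<\kappa$. Take $\mu\in(2\mathcal E,\min\{m,1\})$ and $\tau^2=\kappa/m=1/\beta<1$. Then $\mu\tau^2<\kappa$ and $\mu(\tau^{-2}-1)<m(\beta-1)=B^2-1$. Both inequalities are strict, so we can perturb $\tau$ to a rational number and take $\sigma$ close to $1$.
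\end{proof}

Let $N$ and $H$ be finitely supported distributions on $\R^q$. We say that $H$ is \emph{planted in} $N$ if
\begin{equation}\label{eq:planted}
N\ge\alpha H,\qquad\E_H[\bm{\xi\xi}^\top]\preceq\sigma^2\bm I,\qquad\bm d^\top\bm\xi\ge\tau\text{ on the support of $H$, for some }\|\bm d\|_2\le1.
\end{equation}
We build a dataset $P[N]$ in dimension $p=q+1$ as follows. With probability $(1-\epsilon)(1-\mu)$, let $\bm v=(1/\sqrt{1-\mu},\bm 0)$. Otherwise, let $\bm v=(0,\bm\xi/(\sigma\sqrt\mu))$ with $\bm\xi\sim N$. Return $(y\bm v,y)$, where $y$ is an independent uniform sign. The dataset $G[H]$ is defined in the same way, except that the first case has probability $1-\mu$ and $\bm\xi\sim H$.

For a classifier $c$, define
\[
\bar c(\bm\xi)=c\big(0,\bm\xi/(\sigma\sqrt\mu)\big)-c\big(0,-\bm\xi/(\sigma\sqrt\mu)\big).
\]
This function is odd and takes values in $[-1,1]$.

\begin{proposition}[Validity]\label{prop:frame}
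If the parameters are admissible and $H$ is planted in $N$, then $G[H]$ is $B$-clean and $P[N]$ is an $\epsilon$-contamination of $G[H]$. Moreover, every classifier satisfies
\begin{equation}\label{eq:errorFrame}
\err_{G[H]}(c)\ge\frac\mu2\left(1-\E_H[\bar c]\right).
\end{equation}
\end{proposition}
\begin{proof}
The second moment matrix of $G[H]$ is block diagonal, with blocks $1$ and $\sigma^{-2}\E_H[\bm{\xi\xi}^\top]\preceq\bm I$. The vector $\bm{w^*}=(\sqrt{1-\mu},\,\sigma\sqrt\mu\,\bm d/\tau)$ satisfies the margin condition, and its norm is at most $B$ by \eqref{eq:admissible}.

In $P[N]$ the second case has probability $(1-\epsilon)\mu+\epsilon=(1-\epsilon)\mu/\alpha$. Thus $N\ge\alpha H$ implies $P[N]\ge(1-\epsilon)G[H]$. Finally, given $\bm v$, the probability of error is $(1-c(\bm v)+c(-\bm v))/2$. Counting only the errors in the second case gives \eqref{eq:errorFrame}.
\end{proof}

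\section{Optimality among polynomial-time methods}\label{sec:np}

We reduce from smooth label cover, and we enforce its constraints by projecting onto a subspace. This technique, known as folding, is taken from \cite{KS,GRSW,BRS}. What is specific to our setting is the use of the extremal distribution in Cantelli's inequality, together with the instances of \S\ref{sec:frame}.

An instance of \emph{label cover} consists of a regular graph $(V,E)$ and a map $\psi_{e,v}:[L]\to[K]$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\ell:V\to[L]$ satisfies $e=\{u,v\}$ if $\psi_{e,u}(\ell(u))=\psi_{e,v}(\ell(v))$. We call the sets $\psi_{e,v}^{-1}(l)$ \emph{fibers}.

\begin{proposition}[Guruswami et al.\ \cite{GRSW}; see also \cite{BRS}]\label{prop:labelCover}
For every $\gamma_1>0$ there is an integer $J$ such that, for every $\gamma_2>0$, there are integers $L$ and $K$ for which the following holds. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a $\gamma_1$ fraction of them. This remains true for instances such that:
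\begin{enumerate}[label=(\roman*)]
\item every fiber has at most $J$ elements;
\item for every $v$ and all $j\ne j'$, at most a $\gamma_2$ fraction of the edges $e$ at $v$ have $\psi_{e,v}(j)=\psi_{e,v}(j')$;
\item for every $\delta>0$, any set of at least $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.
\end{enumerate}
\end{proposition}

Let $q=|V|L$, and write vectors in $\R^q$ as $\bm w=(\bm{w_v})_{v\in V}$ with $\bm{w_v}\in\R^L$. Let $\mathcal U$ be the subspace defined by
\begin{equation}\label{eq:fold}
\sum_{j\in\psi_{e,u}^{-1}(l)}w_{u,j}=\sum_{j\in\psi_{e,v}^{-1}(l)}w_{v,j}\qquad\forall e=\{u,v\}\in E,\ \forall l\in[K].
\end{equation}
Given $0<\delta\le1/2$, call a vertex $v$ \emph{peaked} if $\|\bm{w_v}\|_\infty>\delta\|\bm{w_v}\|_2$. We apply Proposition~\ref{prop:labelCover} with
\[
\gamma_1=\delta^6/64,\qquad\gamma_2=\delta^2\eta^4/8,\qquad\text{where }\eta=\delta/(4J).
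\]

\begin{proposition}[Decoding]\label{prop:decode}
If some $\bm w\in\mathcal U$ has at least $\delta|V|$ peaked vertices, then some labeling satisfies at least a $\gamma_1$ fraction of the edges.
\end{proposition}
\begin{proof}
Let $v$ be peaked, so that $\bm{w_v}\ne\bm0$. At most $\eta^{-2}$ labels $j$ have $|w_{v,j}|\ge\eta\|\bm{w_v}\|_2$. Call an edge $e$ \emph{bad at $v$} if two of these labels lie in the same fiber of $\psi_{e,v}$. By (ii), at most a $\gamma_2\eta^{-4}=\delta^2/8$ fraction of the edges at $v$ are bad at $v$. Hence at most $\delta^2|E|/4$ edges are bad at some peaked endpoint. By (iii), at least $\delta^2|E|/4$ edges join two peaked vertices and are bad at neither.

Consider such an edge $e=\{u,v\}$, with $\|\bm{w_v}\|_2\ge\|\bm{w_u}\|_2$. The sum over a nonempty fiber at $v$ differs from its entry of largest absolute value by at most $J\eta\|\bm{w_v}\|_2=\delta\|\bm{w_v}\|_2/4$. The same holds at $u$. Let $j$ maximize $|w_{v,j}|$ and let $l=\psi_{e,v}(j)$. Then the right-hand side of \eqref{eq:fold} has absolute value at least $\frac34\delta\|\bm{w_v}\|_2\ge\frac34\delta\|\bm{w_u}\|_2$. Therefore some $j'\in\psi_{e,u}^{-1}(l)$ has $|w_{u,j'}|\ge\frac12\delta\|\bm{w_u}\|_2$.

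Now give each peaked vertex $v$ an independent uniform label from the set $\{j:|w_{v,j}|\ge\frac12\delta\|\bm{w_v}\|_2\}$, which has at most $4/\delta^2$ elements. Each edge considered above is satisfied with probability at least $\delta^4/16$. The expected fraction of satisfied edges is thus at least $\delta^6/64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(b)]
Suppose that a polynomial-time algorithm guarantees error $\mathcal E<\opt$. Choose an admissible triple with $\mu>2\mathcal E$ and $\alpha(1+\tau^2)<1$. Fix a rational $\delta\in(0,1/2]$ such that
\begin{equation}\label{eq:delta}
\frac\mu2\left(1-\delta-C_0\delta/\tau\right)>\mathcal E,
\end{equation}
where $C_0$ is the absolute constant that appears below.

\emph{The reduction.} Given a label cover instance, let $\bm\Pi$ be the orthogonal projection onto $\mathcal U$. Choose a rational $b>0$ with $|V|\le b^2\le\sigma^2|V|$. Let $v\in V$ be uniform. Independently of $v$, let $\bm\chi\in\R^L$ have independent entries with
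\[
\Pr(\chi_j=\tau)=\frac1{1+\tau^2},\qquad\Pr(\chi_j=-1/\tau)=\frac{\tau^2}{1+\tau^2}.
\]
These entries have mean $0$ and variance $1$. Let $N$ be the distribution of $\bm\xi=b\,\bm\Pi(\bm{e_v}\otimes\bm\chi)$. Since $L$ is a constant, $P[N]$ is rational and can be computed in polynomial time. Its probabilities have a common denominator of order $|V|$, so it can even be given as an unweighted sample.

Run the algorithm on $P[N]$, and reject if it does not return a linear classifier $c$ within its time bound. Otherwise, let $\bm w\in\mathcal U$ be the image under $\bm\Pi$ of the last $q$ coordinates of its weight vector. Accept if $\bm w$ has at least $\delta|V|$ peaked vertices. By Proposition~\ref{prop:decode}, we never accept when every labeling satisfies less than a $\gamma_1$ fraction of the edges.

\emph{Satisfiable instances.} Suppose that $\ell$ satisfies all edges. Let $H$ be the distribution of $\bm\xi$ conditioned on $\chi_{\ell(v)}=\tau$. This event is independent of $v$ and has probability $1/(1+\tau^2)>\alpha$, so $N\ge\alpha H$. Given this event and $v$, the matrix $\E[\bm{\chi\chi}^\top]$ is diagonal with entries $1$ or $\tau^2$. Hence $\E_H[\bm{\xi\xi}^\top]\preceq(b^2/|V|)\bm\Pi\preceq\sigma^2\bm I$. The vector $\bm d=b^{-1}\sum_{u\in V}\bm{e_u}\otimes\bm{e_{\ell(u)}}$ lies in $\mathcal U$ and has norm at most $1$, and it satisfies $\bm d^\top\bm\xi=\chi_{\ell(v)}=\tau$. Thus $H$ is planted in $N$. By Proposition~\ref{prop:frame} the guarantee applies, and $\err_{G[H]}(c)\le\mathcal E$.

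Since $c$ is linear, there is a nondecreasing function $\tilde\pi:\R\to[0,1]$ with
\[
\bar c(\bm\xi)=\tilde\pi(\bm{w_v}^\top\bm\chi)-\tilde\pi(-\bm{w_v}^\top\bm\chi).
\]
Condition on a vertex $v$ that is not peaked, and on $\chi_{\ell(v)}=\tau$. If $\bm{w_v}=\bm0$, then $\bar c=0$. Otherwise, $\bm{w_v}^\top\bm\chi/\|\bm{w_v}\|_2$ is a constant of absolute value at most $\delta$ plus a sum of independent centered terms. These terms are bounded by $\delta/\tau$, and their total variance lies in $[1-\delta^2,1]$. By the Berry--Esseen theorem, this random variable and its negative are both within Kolmogorov distance $O(\delta/\tau)$ of a standard normal variable. The means of a monotone $[0,1]$-valued function under two distributions differ by at most their Kolmogorov distance. So the conditional mean of $\bar c$ is at most $C_0\delta/\tau$, for an absolute constant $C_0$.

If fewer than $\delta|V|$ vertices were peaked, we would have $\E_H[\bar c]\le\delta+C_0\delta/\tau$. Then \eqref{eq:errorFrame} and \eqref{eq:delta} would give $\err_{G[H]}(c)>\mathcal E$, a contradiction. Hence we accept every satisfiable instance, and $\mathrm P=\mathrm{NP}$.
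\end{proof}

The same reduction excludes randomized algorithms that succeed with constant probability, unless $\mathrm{NP}=\mathrm{RP}$.

\section{Optimality among convex estimators}\label{sec:convex}

The proof of parts (c) and (d) has two steps. We first show that the output of a convex estimator does not change as long as $D+1$ suitable averages of the data are preserved. We then plant a clean distribution in pure noise while preserving these averages.

\subsection{Datasets with the same solution}

The following argument is used to bound the dimension of calibrated convex surrogates in \cite{RA,FFW}. We give a version that needs no regularity and that preserves the whole solution set.

\begin{proposition}\label{prop:flat}
Let the functions $\rho(\,\cdot\,;\bm a,y):\R^D\to\R\cup\{+\infty\}$ be convex, and let $P_0$ be a dataset with support $\Omega$ for which $\inf R_{P_0}$ is finite. There is a linear space $\mathcal V$ of functions on $\Omega$, of dimension at most $D+1$, with the following property. If $P$ has support $\Omega$ and $\E_Pf=\E_{P_0}f$ for all $f\in\mathcal V$, then $R_P$ and $R_{P_0}$ have the same infimum and the same minimizers.
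\end{proposition}
\begin{proof}
Let $R^*=\inf R_{P_0}$, and let $\mathcal K$ be the convex set on which $R_{P_0}$ is finite. For $\omega\in\Omega$, let $F_\omega$ equal $P_0(\omega)\rho(\,\cdot\,;\omega)$ on $\mathcal K$ and $+\infty$ elsewhere. These are proper convex functions with a common domain, and their sum is $R_{P_0}$. By \cite[Theorem 16.4]{Rock}, the conjugate of the sum is the infimal convolution of the conjugates $F_\omega^*$, and the infimum is attained. Evaluating at zero, we find vectors $\bm{g_\omega}$ with $\sum_\omega\bm{g_\omega}=\bm0$ and $\sum_\omega F_\omega^*(\bm{g_\omega})=-R^*$.

Define the affine functions $\ell_\omega(\bm\theta)=(\bm{g_\omega}^\top\bm\theta-F_\omega^*(\bm{g_\omega}))/P_0(\omega)$. They satisfy $\ell_\omega\le\rho(\,\cdot\,;\omega)$ on $\mathcal K$, and $\E_{P_0}[\ell_\omega(\bm\theta)]=R^*$ for all $\bm\theta$. Let $\mathcal V$ be spanned by the $D+1$ coefficients of $\ell_\omega$, viewed as functions of $\omega$. For $P$ as in the statement, $R_P$ is infinite outside $\mathcal K$, and
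\[
R_P(\bm\theta)-R^*=\sum_{\omega\in\Omega}P(\omega)\big(\rho(\bm\theta;\omega)-\ell_\omega(\bm\theta)\big)\qquad\forall\bm\theta\in\mathcal K.
\]
All terms are nonnegative, and the same identity holds for $P_0$. Since $P$ and $P_0$ have the same finite support, $R_P-R^*$ lies between two positive multiples of $R_{P_0}-R^*$. Both claims follow.
\end{proof}

\subsection{Planting a margin in noise}

Hiding a direction by matching low-order moments is a standard device in lower bounds for statistical queries \cite{DKS}. Here the test functions can be arbitrarily large and their averages must be matched exactly, so a correction step is needed.

\begin{proposition}[Planting]\label{prop:plant}
Fix $k\in\{2,4\}$, $0<\alpha<1$ and $0<\tau<1<\sigma$. If $k=4$, assume that $\alpha(1+\tau^2)<1$. For each $q$, let $\mathcal V$ be a linear space of functions on $\{-1,1\}^q$ of dimension $o(q^k/\log^kq)$, and let $\bar c:\{-1,1\}^q\to[-1,1]$ be odd. For all large $q$ there are distributions $N$ and $H$ on $\{-1,1\}^q$ such that
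\begin{enumerate}[label=(\roman*)]
\item $N$ has full support and $\E_Nf=\E_Uf$ for all $f\in\mathcal V$;
\item $H$ is planted in $N$ in the sense of \eqref{eq:planted}, and $\E_H[\bar c]=o(1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume that $\mathcal V$ contains the constants and that $D:=\dim\mathcal V\le q^4$. Implicit constants depend only on $k$, $\alpha$ and $\tau$. Let $Z$ be standard normal, and let $T=q^{-1/2}\sum_i\xi_i$ with $\bm\xi\sim U$.

\emph{Step 1: a one-dimensional profile.} Choose $\alpha'>\alpha$, $\tau'\in(\tau,1)$ and $\eta>0$ with $\alpha'\Gamma<1-\eta$, where $\Gamma=1$ if $k=2$ and $\Gamma=1+\tau'^2$ if $k=4$. Fix a smooth function $g\ge0$ supported in $[\tau,\tau']$ with $\E g(Z)=1$.

Every nonnegative polynomial $\phi$ of degree less than $k$ satisfies $\phi\le\Gamma\,\E\phi(Z)$ on $[\tau,\tau']$. Indeed, if $k=2$ then $\phi$ is constant. If $k=4$, then $\phi$ is a sum of squares of affine functions, and $(u_0+u_1x)^2\le(1+x^2)(u_0^2+u_1^2)$. It follows that the vector
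\[
\bm v=\Big(\E\big[(1-\eta-\alpha'g(Z))Z^j\big]\Big)_{j=0}^{k-1}
\]
has a positive inner product with the coefficient vector of every such $\phi\ne0$. These coefficient vectors, together with zero, form the dual of the convex cone
\[
\mathcal C=\Big\{\big(\E[f(Z)Z^j]\big)_{j=0}^{k-1}:f\ge0\text{ is smooth with compact support}\Big\}.
\]
By the separation theorem, $\bm v$ lies in the interior of $\mathcal C$. Taking a small simplex around $\bm v$, we can write it as a combination, with positive coefficients, of vectors in $\mathcal C$ that span $\R^k$. Let $g_0,\dots,g_k$ be the corresponding functions.

Now replace $Z$ by $T$ in all of these vectors. The new vectors converge to the old ones as $q\to\infty$, by the central limit theorem and because $\E T^j=\E Z^j$ for $j\le3$. The limiting linear system has full row rank. So for large $q$ there are positive and uniformly bounded coefficients $\lambda_i$ such that
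\begin{equation}\label{eq:match}
h:=\eta+\alpha'g+\sum_{i=0}^k\lambda_ig_i\quad\text{satisfies}\quad\E[(h(T)-1)T^j]=0,\qquad j=0,\dots,k-1.
\end{equation}
Each derivative of $h$ is bounded uniformly in $q$.

Let $F(\bm\xi)=h(T)-1$. By symmetry, $\hat F(S)$ depends only on $|S|$. On the cube, $\sum_{|S|=j}\prod_{i\in S}\xi_i$ is a polynomial of degree $j$ in $T$. Hence \eqref{eq:match} gives the first of the two properties
\begin{equation}\label{eq:fourier}
\hat F(S)=0\ \text{ if }|S|<k,\qquad\quad|\hat F(S)|\le\|h^{(j)}\|_\infty\,q^{-j/2}\ \text{ if }|S|\ge j\ge1.
\end{equation}
For the second, apply the discrete derivative $\frac12(F|_{\xi_i=1}-F|_{\xi_i=-1})$ in $j$ of the coordinates of $S$. The resulting function has $\hat F(S)$ as a Fourier coefficient, and each of its values is $q^{-j/2}$ times an average of $h^{(j)}$.

\emph{Step 2: most directions are nearly invisible to $\mathcal V$.} By Auerbach's lemma, $\mathcal V$ has a basis $f_1,\dots,f_D$ with $\|f_i\|_1=1$ in which every coordinate of every $f\in\mathcal V$ has absolute value at most $\|f\|_1$. Let
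\[
A=\Big\{\bm\xi:\sum_{i=1}^D|f_i(\bm\xi)|\le q^5\Big\}.
\]
Markov's inequality gives $U(A)\ge1-1/q$.

Let $f\in\mathcal V$ have $\|f\|_1\le1$, and write $f_A=f\one_A$. Then $\|f_A\|_1\le1$ and $\|f_A\|_\infty\le q^5$. Consequently $\|f_A\|_2^2\le q^5$, and $\|f_A\|_{1+\nu}\le\exp(5)$ for $\nu=1/\log q$. The hypercontractive inequality \cite[Chapters 9 and 10]{OD} states that $\sum_S\nu^{|S|}\widehat{f_A}(S)^2\le\|f_A\|_{1+\nu}^2$ for $0\le\nu\le1$. Therefore
\begin{equation}\label{eq:level}
\sum_{|S|=j}\widehat{f_A}(S)^2\le\exp(10)\log^jq.
\end{equation}

For $\bm b\in\{-1,1\}^q$, let $F_{\bm b}(\bm\xi)=h(\bm b^\top\bm\xi/\sqrt q)-1$. Define a linear map $\mathcal T$ on $\mathcal V$ by
\[
(\mathcal Tf)(\bm b)=\E[F_{\bm b}f_A]=\sum_S\hat F(S)\widehat{f_A}(S)\prod_{i\in S}b_i.
\]
Apply Parseval's identity and \eqref{eq:fourier}, using \eqref{eq:level} for $|S|\le8$ and $\|f_A\|_2^2\le q^5$ for $|S|\ge9$. For $\|f\|_1\le1$ this gives
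\[
\|\mathcal Tf\|_2^2=O\Bigg(\sum_{j=k}^8\frac{\log^jq}{q^j}+q^{-9}q^5\Bigg)=O\left(\frac{\log^kq}{q^k}\right).
\]
Let $(\phi_i)$ be an orthonormal basis of $\mathcal T(\mathcal V)$, which has at most $D$ elements. By the Cauchy--Schwarz inequality, $(\mathcal Tf)(\bm b)^2\le\|\mathcal Tf\|_2^2\sum_i\phi_i(\bm b)^2$. Hence
\begin{equation}\label{eq:Delta}
\Delta(\bm b):=\max_{f\in\mathcal V,\ \|f\|_1\le1}|(\mathcal Tf)(\bm b)|\quad\text{satisfies}\quad\E_{\bm b}[\Delta(\bm b)^2]=O\left(\frac{D\log^kq}{q^k}\right)=o(1).
\end{equation}

Let $g_{\bm b}(\bm\xi)=g(\bm b^\top\bm\xi/\sqrt q)$. As in \eqref{eq:fourier}, every nonconstant Fourier coefficient of $g(T)$ is $O(q^{-1/2})$. Since $\E\bar c=0$, Parseval's identity gives $\E_{\bm b}\big[(\E[g_{\bm b}\bar c])^2\big]=O(1/q)$. Adding this to \eqref{eq:Delta}, we can fix $\bm b$ such that $\Delta(\bm b)=o(1)$ and $\E[g_{\bm b}\bar c]=o(1)$.

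\emph{Step 3: exact correction.} The functional $f\mapsto\E[F_{\bm b}\one_Af]$ on $(\mathcal V,\|\cdot\|_1)$ has norm $\Delta(\bm b)$. By the Hahn--Banach theorem, it equals $f\mapsto\E[\psi f]$ for some function $\psi$ with $\|\psi\|_\infty\le\Delta(\bm b)$. For large $q$ this is less than $\eta$. Define $N$ and $H$ by their densities with respect to $U$:
\[
\frac{dN}{dU}=1+F_{\bm b}\one_A-\psi,\qquad\frac{dH}{dU}=\frac{g_{\bm b}\one_A}{\E[g_{\bm b}\one_A]}.
\]
By construction, $\E_Nf=\E_Uf$ for all $f\in\mathcal V$, and in particular $N$ has total mass one. The density of $N$ is positive outside $A$. On $A$ it is strictly greater than $\alpha'g_{\bm b}$, because $h\ge\eta+\alpha'g$. This proves (i).

Since $g$ is bounded and $U(A)\to1$, we have $\E[g_{\bm b}\one_A]=\E g(T)+o(1)=1+o(1)$. It follows that $N\ge\alpha H$ for large $q$, and that $\E_H[\bar c]=o(1)$. The unit vector $\bm d=\bm b/\sqrt q$ satisfies $\bm d^\top\bm\xi\ge\tau$ on the support of $H$.

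It remains to bound the second moments. By symmetry, the positive semidefinite matrix $\E[g_{\bm b}\bm{\xi\xi}^\top]$ is a linear combination of $\bm I$ and $\bm{dd}^\top$. Its eigenvalue along $\bm d$ is $\E[g(T)T^2]\le\E g(T)$, because $\tau'<1$. Its trace is $q\,\E g(T)$, so the other eigenvalue is at most $\frac q{q-1}\E g(T)$. Restricting to $A$ can only decrease this matrix in the semidefinite order. Hence $\E_H[\bm{\xi\xi}^\top]\preceq(1+o(1))\bm I\preceq\sigma^2\bm I$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(c) and (d)]
Let $k=4$ for part (c) and $k=2$ for part (d), and let $q=p-1$. By Proposition~\ref{prop:parameters}, there is an admissible triple with $\mu>2\mathcal E$ that meets the hypotheses of Proposition~\ref{prop:plant}. Let $c$ be the classifier returned on $P_0=P[U]$, and apply Proposition~\ref{prop:flat} to $P_0$.

The map $N\mapsto P[N]$ is affine, and $P[N]$ has the same support as $P_0$ whenever $N$ has full support on the cube. So there is a space $\mathcal V$ of functions on the cube, of dimension at most $D+1$, such that the estimator returns $c$ on $P[N]$ whenever $N$ satisfies Proposition~\ref{prop:plant}(i).

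Take $N$ and $H$ from Proposition~\ref{prop:plant}, applied to $\mathcal V$ and $\bar c$. By Proposition~\ref{prop:frame}, $P[N]$ is an $\epsilon$-contamination of the $B$-clean dataset $G[H]$, and
\[
\err_{G[H]}(c)\ge\frac\mu2(1-o(1))>\mathcal E
\]
for all large $p$.
\end{proof}

\begin{remark}[Sequences of convex problems]
Parts (c) and (d) also hold for deterministic procedures that solve several problems of the form \eqref{eq:risk}, each chosen from the solutions and values of the earlier ones, if $D$ is the total number of variables. To see this, apply Proposition~\ref{prop:flat} to each problem that the procedure solves on $P_0$, and take the sum of the resulting spaces. For example, $o(p/\log^2p)$ rounds of the hinge loss SVM cannot guarantee an error below $1/2$ if each point is reweighted or discarded according to its earlier scores.
\end{remark}

\begin{remark}[Scope]
The hard datasets in this section have exponentially large support and real weights. The lower bounds therefore concern an estimator as a function of a distribution, as in the classical theory of asymptotic bias. Some restriction of this kind is unavoidable, since one real variable can encode an unweighted sample of known size from a finite domain. The bounds apply to a randomized estimator only if the data may depend on its random bits.
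\end{remark}

\subsection{Consequences for relaxation bounds}

The relaxations in \cite{CCGH} are also used to compute lower bounds, and the same two thresholds appear there. Call a family of convex functions $\rho(\,\cdot\,;\bm a,y):\R^D\to[0,+\infty]$ a \emph{separable relaxation} of \eqref{eq:01} if, for every $\|\bm w\|_2\le B$, there is $\bm{\theta_w}\in\R^D$ such that
\[
\rho(\bm{\theta_w};\bm a,y)\le\one_{\{y\bm a^\top\bm w<1\}}\qquad\forall(\bm a,y).
\]
Then $\inf R_P$ is a lower bound on the optimal fraction of margin violations. The rank-one loss $\zeta$ on $\Theta$ is an example.

\begin{corollary}\label{cor:bounds}
Fix $B>1$, and let $P_0$ be uniform on $\{-1,1\}^p\times\{-1,1\}$, so that every $\bm w$ violates the margin on at least half of $P_0$. The rank-one loss gives a bound of at least $1/(1+B^2)$. Every separable relaxation with $o(p^4/\log^4p)$ variables gives at most $1/(1+B^2)+o(1)$, and every one with $o(p^2/\log^2p)$ variables gives $o(1)$.
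\end{corollary}
\begin{proof}
Under $P_0$, the quantity $1-t$ has mean $1$, and $(1-t)^2+s$ has mean $1+\tr\bm W$. Jensen's inequality for the perspective function gives $\E[\zeta]\ge1/(1+B^2)$.

For the other claims, let $q=p$, $\tau=1/B$, $\sigma=2$ and $\bar c=0$. Fix any $\alpha<B^2/(1+B^2)$ if $k=4$, or any $\alpha<1$ if $k=2$. Propositions~\ref{prop:flat} and~\ref{prop:plant} give distributions $N$ and $H$ such that the dataset $P$ of pairs $(y\bm\xi,y)$, with $\bm\xi\sim N$ and $y$ an independent uniform sign, has $\inf R_P=\inf R_{P_0}$. The vector $\bm w=B\bm d$ satisfies the margin on at least an $\alpha$ fraction of $P$. Hence $\inf R_{P_0}\le R_P(\bm{\theta_w})\le1-\alpha$ for all large $p$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We determined the best worst-case error of tractable linear classification with outliers, under a margin condition and a second moment condition. It is attained by the simplest rank-one convexification of the 0--1 loss with a logarithmic objective. Robustness comes from the matrix variable, which allows a loss to be both convex and bounded, and no convex estimator with substantially fewer variables has this robustness. Our results are worst-case statements, so stronger relaxations may still help on particular datasets, and we have not tested formulation \eqref{eq:log} computationally. We leave open whether a convex estimator of larger polynomial size can improve on $\opt$, and whether the logarithmic factors in Theorem~\ref{theo:main} can be removed.

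\appendix

\section{Polynomial-time solution of problem \eqref{eq:log}}\label{app:approx}

Fix a small $\delta>0$, and let $\Theta'=(1-\delta/4)\Theta+(\delta/4)(\bm0,B^2\bm I/p)$. Since $1-\zeta$ is concave and nonnegative, restricting to $\Theta'$ increases the minimum risk by at most $-\log(1-\delta/4)\le\delta/2$. Since $s$ is concave in $\bm\theta$, we have $s\ge\delta B^2\|\bm a\|_2^2/(4p)$ on $\Theta'$. Thus $R_P$ is Lipschitz on $\Theta'$, with a constant of polynomial bit size. The set $\Theta'$ contains an explicit ball and has a separation oracle. Hence the ellipsoid method finds, in polynomial time, a point $\bm\theta\in\Theta$ whose risk is within $\delta$ of the minimum.

For this point, the right-hand side of \eqref{eq:fair} is at most $\delta$. Take $\lambda=\delta^{1/2}$ and $M=\delta^{-1/4}$. The inequalities $\log(1+\lambda r)\ge\lambda\min\{r,M\}/(1+\lambda M)$ and $-\log(1-\lambda)\le\lambda/(1-\lambda)$ give
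\[
\E_G[\min\{r,M\}]\le(1+\lambda M)\left(\frac{\kappa}{1-\lambda}+2\lambda\right)=\kappa+O(\delta^{1/4}).
\]
In particular, $\Pr_G(r>M)=O(\delta^{1/4})$. Averaging \eqref{eq:pointwise} over the points with $r\le M$ yields
\[
\E_G\big[\varphi(t)\one_{\{r\le M\}}\big]\le\beta^2\E_G[\min\{r,M\}]+B^2-1+\Pr\nolimits_G(r>M)\le m\,\varphi(0)+O(\delta^{1/4}).
\]
Counting all other points as errors, we obtain $\err_G(c)\le m/2+O(\delta^{1/4})$, where the constant depends only on $B$ and $\epsilon$. This completes the proof of Theorem~\ref{theo:main}(a).\qed

\section{Proof of Corollary~\ref{cor:sample}}\label{app:sample}

Let $\eta=p\log_2(3p/\delta)/n$ and $\epsilon'=\epsilon+6(\nu+\eta)$. We may assume that $\epsilon'<1/2$, since otherwise the bound is trivial for $C\ge2$. Call a sampled point \emph{regular} if $\|\bm a\|_2^2\le p/\eta$ and $y\,\bm a^\top\bm{w^*}\ge1$. Since $\E\|\bm a\|_2^2\le p$, a point is irregular with probability at most $\nu+\eta$. For the sample before corruption, each of the following statements fails with probability at most $\delta/3$.
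\begin{itemize}
\item At most $6(\nu+\eta)n$ points are irregular. By the Chernoff bound, the failure probability is at most $2^{-6\eta n}$.
\item The sum of $\bm{a_i}\bm{a_i}^\top$ over the regular points is at most $6n\bm I$. By the matrix Chernoff bound \cite{Tropp}, the failure probability is at most $p\,2^{-6\eta n/p}$.
\item The empirical and true errors of every halfspace differ by $O(\sqrt\eta)$. This is the Vapnik--Chervonenkis bound.
\end{itemize}
Assume that all three hold. Let $G$ be uniform on the regular points that the adversary did not replace. There are at least $(1-\epsilon')n\ge n/2$ of them. So the training set is an $\epsilon'$-contamination of $G$, and $\E_G[\bm{aa}^\top]\preceq12\bm I$.

Dividing the features by $\sqrt{12}$ and multiplying $B$ by $\sqrt{12}$ only rescales the solutions of \eqref{eq:log}. Proposition~\ref{prop:upper}, whose proof does not use rationality, then gives $\Pr_G(y\,\bm a^\top\bm w\le0)=O(B\sqrt{\epsilon'})$. The error on the uncorrupted sample is larger by at most $\epsilon'$, and the true error is larger by a further $O(\sqrt\eta)$.\qed

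\end{document}
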